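# Which Hidden Tiers Can Be Learned? Multi-Tier Functions from Arbitrary Data, and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when a long-distance phonological process can be learned without knowing its tiers, if the data are arbitrary and the learner must be polynomial in the size of the alphabet. For every fixed $k$ and $m$, we give an algorithm that learns all functions, total or partial, in which each input symbol consults the last $k-1$ symbols of $m$ unknown output tiers. It makes polynomially many errors on any sequence of aligned input-output pairs, needs no characteristic sample, and tolerates noise. We then replace tiers by a finite memory driven by unknown classes of symbols. When each class acts idempotently there is a dichotomy: learning is efficient if the transition monoid lies in the variety **DA**, and is otherwise as hard as learning decision trees.

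## 1 Introduction

In this paper, we study which long-distance processes remain learnable when the learner is not told which segments take part in them. We give one algorithm for any fixed locality and any fixed number of tiers, and we locate the point at which richer kinds of tier projection become intractable.

Burness and McMullin (2019) model such processes with Output Tier-based Strictly $k$-Local (OTSL$_k$) functions, which extend the Output Strictly Local (OSL) functions of Chandlee et al. (2015). Georgian liquid dissimilation is one of their examples. The suffix /-uri/ becomes [-uli] in [aprik'uli] 'African' but not in [kartluri] 'Kartvelian' (Odden, 1994), so the outcome depends on the latest symbol from the tier {r, l}. Their learner induces one tier, for a total function with $k=2$, from a sample containing a prescribed seed. They ask about larger $k$, partial functions and multiple tiers, and they point to the context-dependent projections used by Graf and Mayer (2018).

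Later work made the learner faster (Burness and McMullin, 2021a) and let each input symbol have one tier of its own (Burness and McMullin, 2021b). The latter paper conjectures that arbitrary sets of tiers are difficult or impossible to learn efficiently. There are also tier learners for stringsets (Jardine and Heinz, 2016; Jardine and McMullin, 2017; Lambert, 2021; Swanson, 2025), and an empirically evaluated learner for alternations (Belth, 2024).

Two customary assumptions hide the real difficulty. If the alphabet has constant size, a learner can try every tier. If the function is total and a characteristic sample is supplied, the general algorithm of Oncina et al. (1993) already succeeds, but natural lexicons do not supply such samples (Gildea and Jurafsky, 1996). We drop both assumptions. In their place we assume that the data show which part of the output each input symbol wrote. This is automatic for length-preserving processes such as harmony and dissimilation, and we show that it cannot be omitted in general.

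We obtain two main results.

1. **Any bounded number of tiers is learnable from arbitrary data, for every $k$** (Theorems 1–3). The tiers may overlap and interact freely. Under a cryptographic assumption, no unbounded number of tiers is learnable (Proposition 1). In the distribution-free setting, this determines exactly when the conjecture above holds.
2. **More general projections obey a dichotomy** (Theorem 5). Suppose that hidden classes of segments drive a finite memory, and that repeating a class has no further effect. Then, unless decision trees are efficiently learnable, the process is efficiently learnable exactly when the monoid of the memory is in **DA**.

To our knowledge, these are the first guarantees for inducing the tiers of a function that hold on arbitrary data and are polynomial in the alphabet. The algorithm develops the elimination strategy of Burness and McMullin (2019), discarding combinations of symbols where they discard single symbols. On the algebraic side, the closest work is that of Gavaldà and Thérien (2003), who connect **DA** with decision trees of bounded rank, and Gavaldà et al. (2006), who learn an unknown expression over a monoid from assignments to its variables. Our problem is the transpose: the expressions are observed and the assignment is unknown.

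Section 2 fixes notation and Section 3 defines the classes to be learned. Section 4 proves the structural properties that we need. Section 5 contains the algorithm, its analysis and the hardness results. Section 6 discusses consequences and limitations, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Strings and functions

The input and output alphabets are $\Sigma$ and $\Delta$. We put $\Sigma'=\Sigma\cup\{\rtimes,\ltimes\}$, where $\rtimes$ and $\ltimes$ mark the ends of the input. The empty string is $\lambda$, and $|\cdot|$ denotes both length and cardinality. For a *tier* $\Theta\subseteq\Delta$, the string $\mathtt{Suff}^n_\Theta(y)$ consists of the last $n$ symbols of $y$ that belong to $\Theta$, or all of them if there are fewer.

**Definition 1.** (Grammar) *A grammar is a map $G:\Delta^*\times\Sigma'\to\Delta^*$ with finitely many values. Given $x\in\Sigma^*$, write $\rtimes x\ltimes=\sigma_0\cdots\sigma_{n+1}$ and put*
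$$u_i=G(u_0\cdots u_{i-1},\sigma_i),\qquad f_G(x)=u_0\cdots u_{n+1}.$$
*We call $u_i$ the contribution of $\sigma_i$, and $(u_0\cdots u_{i-1},\sigma_i)$ a step. The aligned pair for $x$ is $x$ together with the sequence $(u_0,\dots,u_{n+1})$.*

Partial functions are obtained by restricting $f_G$ to an arbitrary domain. A *transducer* is a deterministic finite-state machine that reads $\rtimes x\ltimes$ and writes a string on each transition. We assume that each of its states lies on an accepting path.

### 2.2 Monoids

Let $M$ be a finite monoid. An element $g$ is *idempotent* if $gg=g$. Every $s\in M$ has an idempotent power $s^\omega$. We write $u\mathrel{\mathcal R}v$ if $uM=vM$, and $u\mathrel{\mathcal L}v$ if $Mu=Mv$. We use the standard *stability* property of finite monoids: $MusM=MuM$ implies $us\mathrel{\mathcal R}u$, and $MsuM=MuM$ implies $su\mathrel{\mathcal L}u$ (Pin, 1986).

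**Definition 2.** (DA) *$M$ is in **DA** if $gsg=g$ whenever $g$ is idempotent and $g\in MsM$.*

These monoids recognize exactly the languages definable in first-order logic with precedence and two variables (Thérien and Wilke, 1998). See Tesson and Thérien (2002) for a survey.

## 3 Tier grammars and memories

**Definition 3.** (Tier grammar) *$G$ is a $(k,m)$-tier grammar if for each $\sigma\in\Sigma'$ there are tiers $\Theta_1,\dots,\Theta_m\subseteq\Delta$ and a table $\tau_\sigma$ such that, for all $y$,*
$$G(y,\sigma)=\tau_\sigma\big(\mathtt{Suff}^{k-1}_{\Theta_1}(y),\dots,\mathtt{Suff}^{k-1}_{\Theta_m}(y)\big).$$

An OTSL$_k$ transducer gives a $(k,1)$-tier grammar once any missing table entries are filled with $\lambda$. Because the tiers may vary with $\sigma$, the case $m=1$ also allows one tier per input symbol, as in Burness and McMullin (2021b). The total number of tiers can thus grow with the alphabet, and the smallest equivalent transducer can be exponentially large.

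**Remark 1.** Suppose that $f$ preserves length, and is either a total $f_G$ or the function of an OTSL$_k$ transducer. If a symbol of $\Sigma$ contributed $\lambda$, deleting it would give a shorter input in the domain with the same output. So each such symbol contributes at least one output symbol, hence exactly one, and the boundaries contribute nothing. Ordinary pairs $(x,f(x))$ are therefore already aligned.

A tier sorts segments into classes, and the classes update a small memory. The next definition allows any such mechanism.

**Definition 4.** (Memory) *A memory $A=(Q,q_0,\Gamma)$ consists of a finite set of states $Q$, an initial state $q_0$, and a set $\Gamma$ of maps $Q\to Q$, called roles. Roles act on the right, $\Gamma$ contains the identity $1$, and every state is reachable from $q_0$. The monoid of $A$ is the monoid $M$ generated by $\Gamma$. The memory is stutter-free if every role is idempotent.*

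**Definition 5.** ($A$-grammar) *$G$ is an $A$-grammar if there are an assignment $h:\Delta\to\Gamma$ and tables $\tau_\sigma:Q\to\Delta^*$ such that $G(y,\sigma)=\tau_\sigma(q_0\cdot h(y))$, where $h(y_1\cdots y_n)=h(y_1)\cdots h(y_n)$.*

The learner knows $A$, but neither $h$ nor the tables. Symbols with role $1$ are transparent, and the remaining symbols form the tier.

For Georgian, two states suffice: one role switches dissimilation on and another switches it off. This memory is stutter-free, as is any product of such memories. So is every *conditional tier*, in which the state is the last role projected, and whether a role is projected depends on the state.

The following configuration will be the source of hardness.

**Definition 6.** (Trap) *A trap in $M$ is a triple $(\alpha,e,\beta)$ such that $e$ and $g=\alpha e\beta$ are idempotent and $g\alpha\beta g\ne g$.*

Informally, the memory notices when $e$ is missing between $\alpha$ and $\beta$, and later copies of $\alpha e\beta$ do not make it forget.

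**Example 1.** Consider the conditional tier with states $\lambda,a,b,d$ and roles $1,a,b,d$. The roles $a$ and $b$ are projected unless the state is $d$, while $d$ is projected only in state $a$. The element $g=abd$ fixes $d$ and sends every other state to $b$, so it is idempotent. But $g\,ad\,g$ sends every state to $d$. Thus $(a,b,d)$ is a trap.

## 4 Useful properties of tiers and memories

### 4.1 Traps and DA

The first lemma is standard, and we prove it for completeness.

**Lemma 1.** *Let $M$ be in **DA**.*

*(a) If $u\mathrel{\mathcal R}v$ and $u\mathrel{\mathcal L}v$, then $u=v$.*

*(b) If $u\mathrel{\mathcal R}u'$ and $us\mathrel{\mathcal R}u$, then $u's\mathrel{\mathcal R}u'$. The symmetric statement holds for $\mathcal L$.*

*Proof.* (a) Write $v=ux$ and $u=zv$. Then $u=z^nux^n$ for all $n$. Choose $n$ with $x^n$ idempotent. Definition 2 gives $x^{n+1}=x^nxx^n=x^n$, so $v=z^nux^{n+1}=u$.

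(b) Write $u'=usx$ and $u=u'z$. Then $u'=u'(zsx)$, so $u'=u'g$ for $g=(zsx)^\omega$. Since $g\in MsM$, we have $u'sg=u'gsg=u'g=u'$. □

**Lemma 2.** *A monoid in **DA** has no trap. A finite monoid that is generated by idempotents and has no trap is in **DA**.*

*Proof.* Let $M$ be in **DA** and let $g=\alpha e\beta$ be idempotent. For each $s\in\{\alpha,\beta,g\}$ we have $gsg=g$, hence $gs\mathrel{\mathcal R}g$. By Lemma 1(b), right multiplication by $s$ maps the $\mathcal R$-class of $g$ into itself. Therefore $g\alpha\beta g\mathrel{\mathcal R}g$. Symmetrically $g\alpha\beta g\mathrel{\mathcal L}g$, and Lemma 1(a) gives $g\alpha\beta g=g$.

Now suppose that $M$ has no trap, and that $g=ge_1\cdots e_pg$ with $g$ and all $e_i$ idempotent. Take $\alpha=ge_1\cdots e_{i-1}$ and $\beta=e_{i+1}\cdots e_pg$. Then $\alpha\beta=g\alpha\beta g=g$, so the equation survives the deletion of any $e_i$.

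Finally, let $M$ also be generated by idempotents, and let $g=usv$ be idempotent. Expand $u$, $s$ and $v$ as products of idempotents in the equation $g=gusvg$. Deleting the factors of $u$ and $v$ one at a time leaves $g=gsg$. □

### 4.2 Readers

Burness and McMullin's learner relies on the closure of 2-tiers under union, which lets it blame an inconsistency on a single symbol. They note that closure can fail for $k=3$. We use a different property: the relevant context can be found by asking questions about the grammar, of which only boundedly many are answered *yes*. This is a one-sided form of decision-tree rank (Ehrenfeucht and Haussler, 1989; Blum, 1992).

**Definition 7.** (Reader) *A reader is a deterministic procedure that takes $y\in\Delta^*$, asks whether various facts hold, and returns a result $q$. It reads a grammar $G$ if, for each $\sigma\in\Sigma'$, there are a set $\Phi_\sigma$ of facts and a table $\tau_\sigma$ such that $G(y,\sigma)=\tau_\sigma(q)$ whenever the answers follow $\Phi_\sigma$.*

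A *reading* of $y$ is a run under any sequence of answers, even an inconsistent one. Its *summary* is $(Y,q)$, where $Y$ is the set of facts that received a *yes* and $q$ is the result. The run that follows $\Phi_\sigma$ is the *true reading* for $\sigma$. We order the readings of $y$ lexicographically by their answers, with *yes* before *no*.

A reader has *rank* $r$ if every reading has at most $r$ positive answers. It has *width* $N$ if at most $N$ summaries occur over all strings $y$. Each run of the readers below takes polynomial time. If runs ask at most $\ell$ questions, then $y$ has at most $(\ell+1)^r$ readings, so for fixed $r$ they can be listed in polynomial time.

A reader is *positional* if each question is attached to a position of $y$, and deleting positions has the same effect as answering *no* to all of their questions. The readings of the shortened string then correspond to a subset of the readings of $y$, with the same summaries and in the same order.

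**Lemma 3.** *If a reading with summary $(Y,q)$ precedes the true reading for $\sigma$, then $Y\not\subseteq\Phi_\sigma$.*

*Proof.* Where the two readings first differ, they are answering the same question. The earlier reading says *yes* and the true one says *no*. □

**Lemma 4.** *The $(k,m)$-tier grammars have a positional reader of rank $m(k-1)$ and width $(|\Delta|+1)^{m(k-1)}$.*

*Proof.* For $j=1,\dots,m$, scan $y$ from right to left, asking at each position whether its symbol is on the $j$th tier. End the scan after $k-1$ positive answers or at the start of $y$. Return the $m$ strings of accepted symbols, each in its original order.

True answers produce the $m$ tier suffixes. The result determines $Y$, and there are at most $(|\Delta|+1)^{k-1}$ possibilities for each string. A position answered *no* is skipped, so the reader is positional. □

The next lemma is essentially the bounded-rank property of **DA** due to Gavaldà and Thérien (2003). We prove it in the algorithmic form that we need.

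**Lemma 5.** *If the monoid $M$ of $A$ is in **DA**, then the $A$-grammars have a positional reader of rank $r=3^{|M|}$ and width $|Q|(|\Delta||\Gamma|+1)^r$.*

*Proof.* The facts are the statements "$h(a)=\gamma$". Say that a role $\gamma$ *exits* an $\mathcal R$-class $R$ if $u\gamma\notin R$ for $u\in R$. By Lemma 1(b), the choice of $u$ is irrelevant. Define a procedure $\mathtt{val}(v)$ on factors $v$ of $y$ as follows.

1. Let $R$ be the $\mathcal R$-class of $1$. For $i=1,\dots,|v|$, ask "$h(v_i)=\gamma$?" for each $\gamma$ that exits $R$. On a *yes*, replace $R$ by the class of $\mathtt{val}(v_1\cdots v_{i-1})\,\gamma$ and move to the next position.
2. Compute an $\mathcal L$-class $L$ by the symmetric scan from right to left.
3. Return the element of $R\cap L$, or $1$ if there is none.

Suppose that the answers are true. By induction on $|v|$, after position $i$ of the first scan $R$ is the class of $h(v_1\cdots v_i)$. The second scan is symmetric. Hence $\mathtt{val}(v)=h(v)$ by Lemma 1(a).

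We now count the positive answers in this run. The *depth* of $u\in M$ is the largest $d$ for which there is a chain $M=Mu_0M\supsetneq\dots\supsetneq Mu_dM=MuM$. Depths are less than $|M|$ and never decrease under multiplication. By stability, an exit strictly increases depth. So the recursive calls made directly by one scan have values of pairwise distinct depths, all below the depth of $h(v)$.

Let $B(d)$ be the largest number of positive answers, including those in recursive calls, when $h(v)$ has depth at most $d$. Then
$$B(d)\le 2\sum_{j<d}\big(1+B(j)\big),$$
and induction gives $1+B(d)\le 3^d$.

The reader returns $q_0\cdot\mathtt{val}(y)$, except that after $r$ positive answers it treats every further question as answered *no*. This leaves true runs unchanged. Each recursive call is triggered by a *yes*, so any run asks at most $2(r+1)|\Gamma||y|$ questions. The width bound follows by counting sets of at most $r$ facts. Every scan skips a position whose answers are all *no*, so the reader is positional. □

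## 5 Learning with hidden tiers

### 5.1 Learning paradigm

We fix $k$ and $m$, or the memory $A$. *Polynomial* means polynomial in $|\Sigma|$, $|\Delta|$, and the number and length of the target's distinct contributions. Running times may also depend polynomially on the lengths of the strings presented. A hypothesis may be any representation that can be evaluated in polynomial time.

**Definition 8.** (Online learning; Littlestone, 1988) *In each round, the learner receives an arbitrary input $x$, predicts $f_G(x)$, and is shown the aligned pair. A class is online learnable if some learner takes polynomial time per round and makes polynomially many wrong predictions in total.*

**Definition 9.** (PAC learning; Valiant, 1984) *A class is PAC learnable if, given aligned pairs whose inputs are drawn from any distribution, some learner returns with probability at least $1-\delta$ a function whose error probability on that distribution is at most $\varepsilon$. Its running time must be polynomial, including in $1/\varepsilon$ and $1/\delta$.*

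Neither definition requires any particular input to occur, so both cover partial functions with arbitrary domains.

### 5.2 The algorithm

Fix a reader for the target $G$. A *rule* is a tuple $(Y,q,\sigma,u)$, where $(Y,q)$ is a summary, $\sigma\in\Sigma'$ and $u\in\Delta^*$. It is *true* if $Y\subseteq\Phi_\sigma$ and $u=\tau_\sigma(q)$.

The learner keeps a list $U$ of contributions and a set $X$ of discarded rules, both initially empty. It applies the first rule that has not been discarded. When that rule fails, the learner discards it whole, without deciding which part was false.

```
Function predict(y, σ):
    for each reading of y, in order, with summary (Y, q) do
        for each u in U do
            if (Y, q, σ, u) ∉ X then
                select this rule and return u
    return λ

Function update(y, σ, u):      // called when predict(y, σ) ≠ u
    if u ∉ U then append u to U
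    else add the rule selected by predict(y, σ) to X
```

Algorithm 1: Optimistic elimination

At any moment `predict` is itself a grammar $H$, and the learner's hypothesis is $f_H$.

### 5.3 Theoretical results

**Lemma 6.** (Soundness) *Suppose that $X$ contains no true rule and that $G(y,\sigma)\in U$. Then `predict`$(y,\sigma)$ selects a rule. If the selected rule is true, the prediction is $G(y,\sigma)$.*

*Proof.* Let $(Y^*,q^*)$ summarize the true reading. The rule $(Y^*,q^*,\sigma,G(y,\sigma))$ is true, so it is not in $X$. A rule is therefore selected no later than at the true reading. By Lemma 3, no rule from an earlier reading is true. So a selected true rule has result $q^*$ and predicts $\tau_\sigma(q^*)=G(y,\sigma)$. □

**Lemma 7.** (Update bound) *Suppose that the reader has width $N$. On any sequence of steps having at most $c$ distinct contributions, the number of updates is at most $K=c\,(1+N|\Sigma'|)$.*

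*Proof.* We show inductively that $X$ contains no true rule. An update with $u\notin U$ leaves $X$ unchanged, and there are at most $c$ of these. At any other update, Lemma 6 shows that a rule was selected and that it is not true. This rule is new to $X$, and at most $cN|\Sigma'|$ rules can ever be selected. □

**Theorem 1.** *The following classes are online learnable and PAC learnable.*

*(a) The $(k,m)$-tier grammars, for every fixed $k$ and $m$. If the target has $c$ distinct contributions, the number of wrong predictions is at most*
$$c\,\Big(1+(|\Sigma|+2)(|\Delta|+1)^{m(k-1)}\Big).$$

*(b) The $A$-grammars, for every fixed memory $A$ whose monoid is in **DA**.*

*Proof.* Use the reader of Lemma 4 or Lemma 5, and predict $f_H(x)$. This takes polynomial time. If $H$ predicts every step of the aligned pair correctly, then $f_H(x)=f_G(x)$ by induction along $x$. So each wrong prediction exposes a mispredicted step, on which we update. By Lemma 7 this happens at most $K$ times.

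For PAC learning we use the conversion of Angluin (1988). Run the online learner on random examples, and stop when a hypothesis survives $\lceil\varepsilon^{-1}\ln((K+1)/\delta)\rceil$ of them in a row. There are at most $K+1$ hypotheses, and one with error above $\varepsilon$ survives with probability at most $\delta/(K+1)$. □

**Remark 2.** The power $|\Delta|^{m(k-1)}$ is needed even when the tiers are known. Take $m$ disjoint tiers of size $t$ whose symbols are copied to the output, and one more input symbol that writes $+$ or $-$. Its table has $t^{m(k-1)}$ independently chosen entries that can each be reached. A deterministic learner can be made to err on all of them.

Discarding a rule after one failure is unsafe if the data are noisy. It is enough to keep score instead.

**Theorem 2.** (Noise) *Consider either class in Theorem 1, and suppose that a finite set $U$ containing all contributions is known. Steps are presented arbitrarily. Given the past and the current step, the observed contribution differs from $G(y,\sigma)$ with probability at most a known $\eta$. Let $W=N|\Sigma'||U|$. For all $\varepsilon,\delta\in(0,1)$, there is a learner taking polynomial time per step that, with probability at least $1-\delta$ and for all $t$, mispredicts at most*
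$$(\eta+\varepsilon)\,t+W\Big(1+\frac{\ln(W/\delta)}{8\varepsilon}\Big)$$
*of the first $t$ observed contributions.*

*Proof.* Each of the at most $W$ rules starts with score $0$. When a rule is selected, add $Z-\eta-\varepsilon$ to its score, where $Z\in\{0,1\}$ indicates a misprediction. Discard the rule when its score exceeds $b=\ln(W/\delta)/(8\varepsilon)$.

Consider the process up to the first time that a true rule is discarded. By Lemma 6, whenever a true rule is selected, $Z$ has conditional expectation at most $\eta$. Hoeffding's lemma then gives
$$\mathbb E\big[e^{8\varepsilon(Z-\eta-\varepsilon)}\big]\le e^{(8\varepsilon)^2/8-8\varepsilon^2}=1.$$
So for each true rule, $e^{8\varepsilon\cdot\text{score}}$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, its score ever exceeds $b$ with probability at most $\delta/W$.

With probability at least $1-\delta$, therefore, no true rule is discarded, and some rule is selected at every step. The scores then sum to the number of mispredictions minus $(\eta+\varepsilon)t$. Each score is at most $b+1$, which gives the bound. □

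Burness and McMullin (2019) work with identification in polynomial time and data (de la Higuera, 1997). Like them, we count a hypothesis as correct when it agrees with the target on the target's domain. We obtain this guarantee for aligned samples by the usual method of least counterexamples (cf. Goldman and Mathias, 1996). The point to check is that these are short.

**Theorem 3.** (Polynomial time and data) *For either class in Theorem 1, there is a polynomial-time learner on aligned samples with the following property. Let $T$ be an $n$-state transducer that computes the restriction of $f_G$ to a domain $D$, with the same contributions. Then there are at most $K$ inputs in $D$, each of length at most $(r+2)n$, such that on every sample of $T$ containing them, the hypothesis agrees with $f_G$ throughout $D$. Here $r$ is the rank of the reader.*

*Proof.* Name each step by the prefix $p\sigma$ of $\rtimes x\ltimes$ that produces it. The learner repeatedly updates on the mispredicted step in its sample whose name is length-lexicographically least, until none remains. By Lemma 7 this takes polynomial time.

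Consider the same process on all steps of all inputs in $D$. It makes at most $K$ updates and ends with a hypothesis that is correct on $D$. For each update, choose a shortest input in $D$ containing the step used. On any sample containing these inputs, the learner makes exactly the same updates, by induction.

It remains to bound the lengths. Suppose that $p\sigma$ names a mispredicted step $(y,\sigma)$. On the path of $T$ for $p$, mark each transition that wrote a position where the selected reading answers *yes*. Mark nothing if no rule was selected. There are at most $r$ marks. Remove cycles from each of the at most $r+1$ unmarked stretches. This leaves a path with input $p'$ that reaches the same state, with $|p'\sigma|\le(r+1)n$.

The new output $y'$ arises from $y$ by deleting positions at which the selected reading has no *yes*. Since the reader is positional, the rules considered for $y'$ form a sublist of those for $y$, and this sublist includes the selected rule if there was one. So the prediction is unchanged. The correct contribution is also unchanged, because $T$ is in the same state.

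Thus $p'\sigma$ names a mispredicted step too. The least such name therefore has length at most $(r+1)n$, and it extends to an input in $D$ within $n$ more transitions. □

### 5.4 The dichotomy

Our reductions start from a formula in disjunctive normal form (DNF) over $n$ variables. We regard its terms $T_1,\dots,T_s$ as sets of literals. Introduce a symbol $\langle j,\ell\rangle$ for each $j\le s$ and each literal $\ell$, and call it *active* if $\ell\in T_j$. For an assignment $\xi$, let the string $V_j(\xi)$ list the symbols $\langle j,\ell\rangle$ for which $\ell$ is false under $\xi$. It can be written without knowing the formula, and
$$\xi\text{ satisfies }T_j\iff V_j(\xi)\text{ contains no active symbol.}\tag{1}$$

The next proof adapts a familiar way of expressing DNF over a monoid (Thérien, 1989; Gavaldà and Thérien, 2003), with the formula moved into the hidden tier.

**Theorem 4.** *If the monoid of $A$ has a trap and the $A$-grammars are PAC learnable, then decision trees are PAC learnable in polynomial time under every distribution. This holds even for length-preserving grammars in which the only unknown is which symbols are transparent.*

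*Proof.* Let $(\alpha,e,\beta)$ be a trap and put $g=\alpha e\beta$. Choose a state $q$ with $q\cdot g\alpha\beta g\ne q\cdot g$, and choose $z\in M$ with $q_0\cdot z=q$. Fix words $\hat z,\hat g,\hat\alpha,\hat\beta$ over $\Gamma$ with the indicated products, and write $e=\gamma_1\cdots\gamma_p$ with each $\gamma_i\in\Gamma$.

The accepting paths of a decision tree with at most $s$ leaves give a DNF in which no assignment satisfies two terms. Pad it to exactly $s$ terms with contradictory ones. Split each symbol $\langle j,\ell\rangle$ into $p$ symbols $\langle j,\ell,1\rangle\cdots\langle j,\ell,p\rangle$, also within $V_j(\xi)$. Let $\Sigma=\Delta$ consist of these symbols, the members of $\Gamma$, and three new symbols $?$, $+$, $-$.

Put $h(\gamma)=\gamma$ for $\gamma\in\Gamma$, and $h(\langle j,\ell,i\rangle)=\gamma_i$ when $\langle j,\ell\rangle$ is active. All other symbols are transparent. The boundaries contribute $\lambda$, and every other input symbol is copied, except that $?$ writes $-$ in state $q\cdot g$ and $+$ in all other states. Encode $\xi$ as
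$$x_\xi=\hat z\,\hat g\ \big(\hat\alpha V_1(\xi)\hat\beta\big)\cdots\big(\hat\alpha V_s(\xi)\hat\beta\big)\ \hat g\,?.$$

By (1) and the idempotence of $e$, the value $h(V_j(\xi))$ is $1$ if $\xi$ satisfies $T_j$, and $e$ otherwise. The $j$th block accordingly has value $\alpha\beta$ or $g$. If no term is satisfied, the state before $?$ is $q\cdot g$. Otherwise exactly one term is satisfied, and the state is $q\cdot g\alpha\beta g$.

The output is thus $x_\xi$ with $?$ replaced by the label of $\xi$. A labelled assignment can be converted into its aligned pair without knowing the tree, and the last symbol of a predicted output predicts the label. The alphabets and inputs have size $O(ns)$, so the reduction is polynomial. □

The best known algorithm for decision trees takes time $n^{O(\log s)}$ (Ehrenfeucht and Haussler, 1989). Vardi (2026, Corollary 3.1) shows that, under a subexponential hardness assumption for Learning With Errors, trees with $n$ variables and at most $n$ leaves are not PAC learnable in polynomial time, whatever the form of the hypothesis.

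**Theorem 5.** (Dichotomy) *Let $A$ be a stutter-free memory, or more generally a memory whose monoid $M$ is generated by idempotents. Exactly one of the following holds.*

1. *$M$ is in **DA**, and the $A$-grammars are learnable in all the senses of Theorems 1–3.*
2. *$M$ has a trap, and PAC learning the $A$-grammars is at least as hard as PAC learning decision trees.*

*Unless decision trees are PAC learnable in polynomial time, the $A$-grammars are therefore PAC learnable if and only if $M$ is in **DA**.*

*Proof.* Lemma 2 shows that $M$ is in **DA** exactly when it has no trap. Apply Theorems 1–3 in the first case and Theorem 4 in the second. □

### 5.5 Why the remaining restrictions are needed

Theorem 1(a) bounds the number of tiers per symbol, uses alignments, and returns a hypothesis that does not name the tiers. We show that each of these features is necessary, under standard assumptions.

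For the first two we use Theorem 3.1 of Daniely and Vardi (2021). If local pseudorandom generators with every polynomial stretch exist (their Assumption 2.1), then for every $s(n)\to\infty$, DNF with $n$ variables and $s(n)$ terms is not PAC learnable in polynomial time.

**Proposition 1.** *Under that assumption, if $m=m(|\Delta|)$ tends to infinity, the $(2,m)$-tier grammars are not PAC learnable. This holds even for length-preserving targets with transducers of polynomial size.*

*Proof.* We may assume $m\le\log_2|\Delta|$. Let $\Sigma=\Delta$ consist of the $2n$ literals and $?,+,-$. Given an $m$-term DNF, put $\Theta_j=T_j$. Input symbols are copied, except that $?$ writes $+$ if some tier suffix is empty and $-$ otherwise.

Encode $\xi$ by the list of its false literals followed by $?$. The last output symbol is then the label of $\xi$, and the reduction proceeds as in Theorem 4. A transducer need only record which tiers have occurred, which takes at most $2^m+2$ states. □

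**Proposition 2.** *PAC learning total OSL$_2$ functions from unaligned pairs is at least as hard as PAC learning DNF. This holds even if $|\Delta|=3$ and every contribution has length at most one.*

*Proof.* Let $\Delta=\{0,1,2\}$. Each step either writes nothing or *advances* by writing $(|y|+1)\bmod 3$. The last symbol of $y$, or its absence, thus determines $|y|\bmod 3$. An active symbol $\langle j,\ell\rangle$ advances when $|y|\equiv j-1$. A new symbol $\#_j$ advances when $|y|\equiv j-2$. All other steps write nothing. This defines an OSL$_2$ function, that is, an OTSL$_2$ function with tier $\Delta$.

On input $V_1(\xi)\#_1\cdots V_s(\xi)\#_s$, we claim that the output after $\#_j$ has length $j$ if none of $T_1,\dots,T_j$ is satisfied, and $j-1$ otherwise. Suppose the length before $V_j(\xi)$ is $j-1$. It rises to $j$ exactly when $V_j(\xi)$ has an active symbol, and $\#_j$ does nothing. Suppose instead that the length is $j-2$. Then only $\#_j$ advances. The claim follows from (1) by induction.

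The whole output therefore determines the label of $\xi$ and is determined by it. □

**Proposition 3.** *It is NP-complete to decide whether an aligned, length-preserving sample agrees with a $(3,1)$-tier grammar that uses the same tier for every input symbol.*

*Proof.* A proposed tier can be checked in polynomial time. For hardness we reduce from positive one-in-three satisfiability (Schaefer, 1978). Use the variables as symbols, together with $a,b,+,-$. For each clause $C=\{v_1,v_2,v_3\}$, put $w=v_1v_2v_3$, add input symbols $\sigma_C$ and $\sigma'_C$, and include the letter-to-letter pairs
$$(w\sigma_C,\,w{+}),\quad(\sigma_C,\,{-}),\quad(aw\sigma'_C,\,aw{+}),\quad(bw\sigma'_C,\,bw{-}).$$

Tables exist for a tier $\Theta$ exactly when every clause has $\mathtt{Suff}^2_\Theta(w)\ne\lambda$ and $\mathtt{Suff}^2_\Theta(aw)\ne\mathtt{Suff}^2_\Theta(bw)$. The first condition forces at least one variable of $C$ onto the tier, and the second allows at most one. Conversely, the true variables of a solution, together with $a$ and $b$, form a suitable tier. □

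## 6 Discussion

Theorem 1 and Proposition 3 separate two tasks that earlier tier learners performed together. From $k=3$ onward, finding a tier that fits arbitrary data is intractable, yet learning the process is not. A learner can come to predict an alternation accurately without ever settling which segments are transparent.

The results also separate the two enrichments of tier projection used by Graf and Mayer (2018). Dependence on neighbouring segments is harmless. If projection depends on a window of $j$ symbols, the reader asks about windows, and $|\Delta|$ becomes $(|\Delta|+1)^j$ in its width. Theorems 1 and 2 then apply as before. Their proofs also apply to tiers of the input. Dependence on the previously projected symbol is different: by Example 1, it can make learning hard with one tier and four states. This is a statement about the mechanism, not about any particular attested process. For a given conditional tier, Theorem 5 supplies a finite test.

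Alternations also turn out to be better evidence for tiers than well-formedness judgments. Take the tier consisting of $a$, $b$ and the active symbols, and forbid $aa$ on it. By (1), the string $aV_1(\xi)ab\cdots aV_s(\xi)ab$ is ill-formed exactly when $\xi$ satisfies the formula. So PAC learning Tier-based Strictly 2-Local *languages* with an unknown tier is as hard as learning DNF, even with negative examples. A judgment says only that something went wrong somewhere, whereas an aligned pair shows what happened at each position.

Several limitations remain. The exponent obtained for a general **DA** memory is large, although the one for tier grammars is nearly optimal. We do not identify the domain of a partial function, and we have not shown that partial functions with deletion can be identified from unaligned characteristic samples. Finally, the classification is incomplete for monoids not generated by idempotents. Both **DA** learnability and trap hardness still hold there, but some memories meet neither condition. One is the memory that counts tier symbols modulo 2, which can be learned by Gaussian elimination.

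## 7 Conclusion

We have shown that functions consulting boundedly many unknown tiers per input symbol can be learned from arbitrary aligned data, for every fixed $k$ and with resources polynomial in the alphabet. The guarantee covers partial functions and random noise. The same algorithm handles every memory in **DA**. Among stutter-free memories, no efficient learner can go further unless decision trees are efficiently learnable. The main open problem is to extend this classification to all finite memories.
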